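# Asymptotically Optimal Index Policies for Dynamic Selection Problems with Items Correlated through Many Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dynamic selection problems in which a decision maker learns about items whose unknown qualities are correlated. Each observation then changes beliefs about every item, and the usual Lagrangian relaxation no longer decomposes. We show that, with many items, decomposition is restored by a second Lagrange multiplier in each period, which puts a price on information. We assume a fixed horizon, finitely many item types and signals, bounded Lipschitz rewards, and concave log-likelihoods with bounded first and second derivatives. The items are correlated through Gaussian factors, whose number is proportional to the number of items. The features that link items to factors are known and have i.i.d. Gaussian or bounded entries. Under these assumptions, the optimal reward per item converges to a bound computed from single-item dynamic programs, and index policies attain this bound in the limit. We do not obtain a rate of convergence. The key step is a description of the posterior distribution that holds for all possible data sets at once, and hence under every adaptive policy. The results cover correlated versions of the dynamic assortment and applicant screening problems. An example shows that omitting the information price can forfeit the entire reward.

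*Keywords:* dynamic programming, restless bandits, Lagrangian relaxations, correlated beliefs, generalized linear bandits

## 1. Introduction

A retailer who displays a linen shirt learns about that shirt, and also about the demand for its fabric, cut and color. A plant breeder who tests a variety learns about all varieties that share its genetic markers. In problems like these, a decision maker (DM) repeatedly selects a limited number of items, and much of the value of a selection lies in what it reveals about the other items.

Brown and Smith (2020), BS hereafter, analyze such *dynamic selection problems* when the items are independent. They charge a price for each selection, solve one dynamic program (DP) per item, and rank items by the resulting indices. With suitable tiebreaking, the policy and the associated bound are asymptotically optimal. Independence is needed both to decompose the relaxed DP and to control the performance gap. With correlation, the state is a high-dimensional joint posterior, and the problem stays coupled even if the selection constraint is removed.

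In this paper, we develop an index theory for items that are correlated through many shared features. The numbers of features, items and selections are all of the same order. Pairwise correlations are then small, but their combined effect is not: each item is learned about partly through its own signals and partly through those of the others, and neither source becomes negligible.

We find that the other items affect a given item through a single public quantity, the average posterior variance of the factors. Each item contributes to reducing this variance, and the contributions add up. They can therefore be priced in the same way as the use of capacity.

### 1.1. Literature Review

Our work draws on three streams of literature. The first concerns restless bandits and weakly coupled DPs (Whittle 1988, Weber and Weiss 1990, Hawkins 2003, Adelman and Mersereau 2008). Caro and Gallien (2007) apply these ideas to assortment planning. Finite-horizon asymptotic optimality is established by Hu and Frazier (2017) and BS. Zhang and Frazier (2021), Gast et al. (2024) and Yan et al. (2025) obtain smaller gaps under additional conditions. All of these papers assume independent items. Brown and Zhang (2022) allow dependence through a shared exogenous signal. In our problem, the shared information is produced by the selections themselves.

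The second stream concerns learning with correlated beliefs. It includes look-ahead and approximate index rules (Frazier et al. 2009, Cohen and Treetanthiploet 2021) and regret bounds for linear and generalized linear bandits (Filippi et al. 2010, Deshpande and Montanari 2012). Closest in spirit, Singhvi et al. (2026) obtain exact Bayes regret limits for a Gaussian bandit whose horizon grows with the dimension. Our problem has a large persistent pool of items with their own states, a capacity constraint, and non-Gaussian signals. We know of no earlier asymptotically optimal policy for it. That information is a public good is a familiar idea in economics (Bolton and Harris 1999).

The third stream concerns high-dimensional posteriors. The form of our posterior approximation comes from the cavity method (Mézard 1989, Talagrand 2011). Rigorous results for generalized linear and log-concave models include Barbier et al. (2019), Barbier et al. (2022) and Sáenz and Sur (2026). They do not address adaptively selected data. Cui et al. (2019) study selected data by the nonrigorous replica method, and point out that the usual guarantees for message passing do not apply to it. To handle selection, we combine the near-normality of random projections (Sudakov 1978, Bobkov 2003) with a union bound over all data sets. Making deviations rare enough for such a union bound is in the spirit of Chen et al. (2018).

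### 1.2. Contributions and Outline

Under the assumptions listed in the abstract and stated in §2.1, we provide:

(i) a Lagrangian bound, with one capacity price and one information price per period, that equals the limiting optimal reward per item;

(ii) index policies based on these prices that are asymptotically optimal among all policies, including those that use the full joint posterior; and

(iii) a decoupling result for the posterior that holds uniformly over all selections and signals.

BS prove a gap of order $\sqrt N$ for independent items, where $N$ is the number of selections per period. We prove only that the gap is sublinear in the number of items.

We define the problem in §2, the relaxation in §3 and the policies in §4. The main theorem is in §5. In §6, we show by example that the information price is needed. Longer proofs are in the appendices.

## 2. The Dynamic Selection Problem with Correlated Items

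### 2.1. General Model

There are $S$ items and periods $t=1,\dots,T$. At most $N_t$ items may be selected in period $t$. Item $s$ has a known feature vector $a_s\in\mathbb R^d$ and an unknown *score*
$$z_s=a_s^\top\theta,\qquad \theta\sim N(0,\Gamma).$$
Let $A$ be the matrix with rows $a_s^\top$.

Each item has a *record*, which initially is its type in a finite set $\mathcal H_1$. In period $t$, an item with record $h$, score $z$ and selection decision $u\in\{0,1\}$ earns expected reward $r_t(h,u,z)$. It emits a signal $y$ from a finite set with probability $p_t(y\mid h,u,z)$, and its record becomes $huy$. Given $\theta$ and the past, the signals of different items are independent.

The DM observes $A$ and all records. Let $V_S^\pi$ be the expected total reward of a policy $\pi$ given $A$, and let $V_S^*$ be its maximum.

The likelihood $\ell_h(z)$ of a record is the product of its signal probabilities. Thus $\ell_h\equiv1$ on $\mathcal H_1$ and $\sum_y\ell_{huy}=\ell_h$. We discard records with $\ell_h\equiv0$ and write $\mathcal H_t$ for the remaining period-$t$ records.

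**Assumption 1** (Items). There is a constant $K$ such that every $\ell_h$ equals $e^{f_h}$, where $f_h\in C^2$, $|f_h'|\le K$ and $-K\le f_h''\le0$. The rewards are bounded and Lipschitz in $z$.

**Assumption 2** (Large problems). The horizon, types, signal probabilities and rewards are fixed as $S\to\infty$, and:

(a) $d/S\to\delta\in(0,\infty)$, $N_t/S\to\alpha_t\in(0,1]$, and the type frequencies converge.

(b) The entries of $\sqrt d\,A$ are i.i.d. from a fixed distribution with mean zero and variance one that is either normal or bounded. They are independent of $\theta$.

(c) $\Gamma$ is deterministic with $0\prec\Gamma\preceq I$. Its eigenvalue distribution converges to a law $\omega$ with mean $q_1>0$.

Under any policy, the posterior given the records $\mathbf h=(h_1,\dots,h_S)$ is
$$\mu(d\theta)\propto e^{-U(\theta)}d\theta,\qquad U(\theta)=\tfrac12\theta^\top\Gamma^{-1}\theta-\sum_s f_{h_s}(a_s^\top\theta).\tag{1}$$
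Let $C$ be its covariance matrix. We will use the statistics
$$Q=\frac{\operatorname{tr}C}{d},\qquad m_s=\mathbb E_\mu\big[z_s-Qf'_{h_s}(z_s)\big].\tag{2}$$
The second term in $m_s$ removes the influence of the item's own record, so $m_s$ is approximately what the *other* items say about $z_s$. We call $x_s=(h_s,m_s)$ the *state* of item $s$.

If the $p_t$ and $r_t$ do not depend on $z$, this is the model of BS with finitely many types. Their two examples also have natural correlated versions.

### 2.2. Dynamic Assortment Problem

Product $s$ has Poisson demand with rate $e^{z_s+\varepsilon_s}$. The multipliers $e^{\varepsilon_s}$ are independent and gamma distributed with shape $k_0$ and rate $k_1$. For a displayed product, the signal and the reward are its sales, which equal demand capped at a fixed level.

To verify Assumption 1, write
$$\ell_h(z)=\int\Lambda_h(\eta)\,b(\eta-z)\,d\eta,\tag{3}$$
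where $b(\varepsilon)\propto\exp(k_0\varepsilon-k_1e^\varepsilon)$ and $\Lambda_h$ is the likelihood given the log rate $\eta$. Poisson point and upper-tail probabilities are log-concave in $\eta$, so $f_h$ is concave by Prékopa's theorem. The likelihood is at least that of one uncapped demand sequence, which has negative-binomial form. Hence $f_h(z)\ge-c(1+|z|)$ for some $c$, and concavity gives $|f_h'|\le c$.

Differentiating (3) gives $f_h'=\mathbb E[k_1e^\varepsilon]-k_0$ and $f_h''\ge-\mathbb E[k_1e^\varepsilon]$, with expectations conditional on $(h,z)$. So $f_h''$ is bounded as well. Finally, $p_t=\ell_{huy}/\ell_h$ is Lipschitz in $z$, and hence so are expected sales.

### 2.3. Applicant Screening Problem

Applicant $s$ has quality $1/(1+e^{-z_s-\varepsilon_s})$, where the variables $1/(1+e^{-\varepsilon_s})$ are independent and beta distributed. Screening yields a binomial signal whose success probability is the quality. In the last period, an admitted applicant yields a reward equal to the quality.

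Representation (3) holds with $\Lambda_h$ and $b$ log-concave, and now $\log b$ has bounded first and second derivatives. The bounds on $f_h$ follow by differentiation. The expected quality given $(h,z)$ is a ratio of two likelihoods of this form, so it is Lipschitz.

## 3. Lagrangian Relaxations

We now describe a model of a single item. We show in §5 that it governs the large problem.

### 3.1. A Single Item and the Information Balance

Suppose the other items supply a normal belief $N(m,q)$ about the score, and let $\varphi_q$ be the $N(0,q)$ density. In state $x=(h,m)$, the belief about the score is then
$$\Pi_q(x)(dz)=\frac{\varphi_q(z-m)\ell_h(z)\,dz}{Z_q(x)},$$
where $Z_q(x)$ is the normalizing constant. The expected reward is $\bar r_t^{\,q}(x,u)=\int r_t(h,u,z)\,\Pi_q(x)(dz)$.

The *leverage* of the item is the fraction of the variance that its own record removes:
$$g_q(x)=1-\frac{\operatorname{Var}_{\Pi_q(x)}(z)}{q}=-\operatorname{Cov}_{\Pi_q(x)}\big(z,f_h'(z)\big).\tag{4}$$
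The second equality is integration by parts. It shows that $0\le g_q\le Kq$.

If the public variance falls from $q$ to $q'\le q$, the item moves to $h'=huy$ and $m'$ according to
$$P^{q,q'}(y,dm'\mid x,u)=\frac{Z_{q'}(h',m')}{Z_q(h,m)}\,N(m,q-q')(dm').\tag{5}$$
This is a probability kernel because $\sum_y\ell_{huy}=\ell_h$. Note that the state moves even if the item is not selected. Let
$$e^{q,q'}(x,u)=P^{q,q'}g_{q'}(x,u)$$
be the expected leverage in the next period.

Define $D$ on $(0,q_1]$ parametrically, for $\tau\ge0$, by
$$q=\int\frac{\sigma}{1+\tau\sigma}\,\omega(d\sigma),\qquad D(q)=\delta\tau q.\tag{6}$$
This function is continuous and strictly decreasing, with $D(q_1)=0$. We set $D(q)=0$ for $q>q_1$. When $\Gamma=I$, we have $D(q)=\delta(1-q)$.

We will see that $D(q)$ is the average leverage needed to bring the public variance down to $q$. So if state-action pairs have distribution $\nu$, the next variance should solve the *information balance*
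$$\int e^{q,q'}\,d\nu=D(q').\tag{7}$$
Throughout, distributions carry the topology of weak convergence.

**Proposition 1** (Information balance). *Let $q\in(0,q_1]$.*

*(i) Equation (7) has at most one solution $q'\in(0,q]$. It has one if $\int g_q\,d\nu=D(q)$.*

*(ii) Let $q^+$ be this solution, or $q$ if there is none. The map $\Phi_t(\nu,q)=(\nu P^{q,q^+},q^+)$ is continuous.*

*Proof.* See Appendix A.1. ∎

A *plan* from $(\rho_t,q_t)$ is a sequence of state-action distributions $\nu_t,\dots,\nu_T$ such that, for $j=t,\dots,T$,

- $\nu_j$ has state marginal $\rho_j$,
- $\nu_j(u=1)\le\alpha_j$, and
- $(\rho_{j+1},q_{j+1})=\Phi_j(\nu_j,q_j)$.

Its value is $\sum_j\int\bar r_j^{\,q_j}d\nu_j$. Unless we say otherwise, plans start from $(\rho_1,q_1)$, where $\rho_1$ is the limiting type distribution with $m=0$. Since $\int g_{q_1}d\rho_1=0=D(q_1)$, Proposition 1(i) shows inductively that these plans satisfy (7) in every period.

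### 3.2. The Lagrangian

A *schedule* is a sequence $\mathbf q$ with $q_1\ge q_2\ge\dots\ge q_{T+1}>0$. Given a schedule, write $P_t$ and $e_t$ for $P^{q_t,q_{t+1}}$ and $e^{q_t,q_{t+1}}$, and $\bar r_t$ for $\bar r_t^{\,q_t}$.

We relax the capacity constraints with multipliers $\lambda_t\ge0$ and the information balances with multipliers $\kappa_t\in\mathbb R$. This leaves a single-item DP, with $V_{T+1}=0$ and
$$W_t(x,u)=\bar r_t(x,u)-\lambda_tu+\kappa_te_t(x,u)+P_tV_{t+1}(x,u),\qquad V_t(x)=\max_uW_t(x,u).\tag{8}$$
The item pays for the capacity it uses and is paid for the leverage it supplies. The Lagrangian is
$$L(\mathbf q,\lambda,\kappa)=\int V_1\,d\rho_1+\sum_{t=1}^T\big(\lambda_t\alpha_t-\kappa_tD(q_{t+1})\big).\tag{9}$$

### 3.3. The Lagrangian Dual Problem

Our performance bound is
$$v^*=\sup_{\mathbf q}v(\mathbf q),\qquad v(\mathbf q)=\inf_{\lambda\ge0,\ \kappa}L(\mathbf q,\lambda,\kappa).\tag{10}$$
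The inner problem is convex, and neither problem involves $S$, $d$ or $A$. When the $p_t$ and $r_t$ do not depend on $z$, all leverages vanish. Only the constant schedule then has $v(\mathbf q)>-\infty$, and (10) reduces to the Lagrangian dual of BS.

**Proposition 2** (Duality). *$v(\mathbf q)$ is the largest value of a plan with schedule $\mathbf q$, and is $-\infty$ if there is no such plan. Hence $v^*$ is the supremum of the values of all plans.*

*Proof.* See Appendix A.2. ∎

## 4. Index Policies

BS show that index policies must break ties with care. Here there is the further difficulty that ties in the limit become near-ties in a finite problem. We deal with both by adding a small logistic perturbation to the indices and choosing prices that anticipate it, using the logit smoothing of Rust (1987).

For $\epsilon>0$, replace the maximum in (8) by
$$V_t(x)=\epsilon\log\sum_u e^{W_t(x,u)/\epsilon},$$
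and let $L^\epsilon$ be the resulting Lagrangian (9). Using the smoothed functions $W_t$, define the index
$$i_t(x)=W_t(x,1)+\lambda_t-W_t(x,0).\tag{11}$$

The *index policy for* $(\mathbf q,\lambda,\kappa,\epsilon)$ acts as follows in period $t$.

1. Compute the states $x_s$ from (2).
2. Give item $s$ the priority $i_t(x_s)+\epsilon\zeta_{t,s}$, where the $\zeta_{t,s}$ are independent standard logistic variables.
3. Among the items with nonnegative priority, select the $N_t$ highest, or all of them if there are fewer.

A *rule* $\psi_t(x)$ is a state-dependent selection probability, and $\rho\otimes\psi_t$ denotes the state-action distribution it produces from $\rho$. We call a schedule *regular* if it is the schedule of a plan generated by continuous rules with values in $[\eta,1-\eta]$, for some $\eta>0$.

**Proposition 3** (Optimal prices).

*(i) The supremum of $v(\mathbf q)$ over regular schedules is $v^*$.*

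*(ii) If $\mathbf q$ is regular and $\epsilon>0$, then $L^\epsilon(\mathbf q,\cdot,\cdot)$ attains its minimum over $\lambda\ge0$ and $\kappa$.*

*(iii) At such a minimizer, the rules $\psi_t(x)=1/(1+e^{(\lambda_t-i_t(x))/\epsilon})$ generate a plan with schedule $\mathbf q$ and value at least $v(\mathbf q)-\epsilon T\log2$. This plan has $\nu_t(u=1)=\alpha_t$ whenever $\lambda_t>0$.*

*Proof.* See Appendix A.3. ∎

## 5. Analysis of the Index Policy

Assumptions 1 and 2 are in force throughout this section. We first show that the single-item model describes the true posterior, whatever the data. Let $\mu_s$ be the posterior law of $z_s$, and let $\mathcal W_2$ be the quadratic Wasserstein distance.

**Proposition 4** (Uniform decoupling). *There are sets $\mathcal A_S$ of feature matrices, of uniformly bounded operator norm, with $\mathbb P(A\in\mathcal A_S)\to1$ and the following property. Uniformly over $A\in\mathcal A_S$, $t\le T+1$ and $\mathbf h\in\mathcal H_t^S$,*
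$$\frac1S\sum_s\mathcal W_2\big(\mu_s,\Pi_Q(x_s)\big)^2\to0\qquad\text{and}\qquad\frac1S\sum_sg_Q(x_s)-D(Q)\to0.$$

*Proof.* See Appendix B.3. ∎

The idea is as follows. If an item is left out of the posterior, its score is a random projection, and this fails to be nearly normal with probability $e^{-cd}$. That is not small enough for a union bound over all data sets. However, if many items fail, then some $k$ of them still fail when they are left out *together*. This has probability about $e^{-ckd}$, which is small enough for a large constant $k$.

Next we show that the states evolve according to $\Phi_t$. From here on we consider arbitrary sequences with $S\to\infty$ and $A\in\mathcal A_S$, so all statements also apply to subsequences. Let $\rho^S$ and $\nu^S$ be the empirical distributions of the $x_s$ and of the $(x_s,u_s)$. By Lemma 1 in Appendix B.1, these are tight, and the limit points of $Q$ lie in $(0,q_1]$.

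**Proposition 5** (One period). *Take any sequence of period-$t$ records and decisions with $(\nu^S,Q)\to(\nu,q)$. Conditional on them, the expected period-$t$ reward divided by $S$ converges to $\int\bar r_t^{\,q}d\nu$, and next period's pair $(\rho^S,Q)$ converges in probability to $\Phi_t(\nu,q)$.*

*Proof.* See Appendix B.4. ∎

The decisions here may depend on the features in any way. Thus choosing a geometrically diverse set of items, for example, has no first-order effect beyond its effect on $\nu$.

**Theorem 1** (Performance guarantees). *Under Assumptions 1 and 2, the following hold uniformly over $A\in\mathcal A_S$.*

*(i) $\limsup_S V_S^*/S\le v^*$.*

*(ii) Let $\mathbf q$ be regular, let $\epsilon>0$, and let $(\lambda,\kappa)$ minimize $L^\epsilon(\mathbf q,\cdot,\cdot)$. The corresponding index policy $\pi$ satisfies*
$$\liminf_S V_S^\pi/S\ge v(\mathbf q)-\epsilon T\log2.$$

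*Proof.* (i) Let $V^*_{S,t}(\mathbf h)$ be the optimal reward from period $t$ on. Let $w_t(\rho,q)$ be the supremum of the values of plans from $(\rho,q)$ in period $t$. We show by backward induction that
$$(\rho^S,Q)\to(\rho,q)\quad\Longrightarrow\quad\limsup_SV^*_{S,t}(\mathbf h)/S\le w_t(\rho,q).$$
This is trivial for $t=T+1$.

For $t\le T$, take optimal decisions. Pass to a subsequence that attains the limit superior and along which $\nu^S\to\nu$. Then $\nu$ has marginal $\rho$ and $\nu(u=1)\le\alpha_t$.

Fix $\gamma>0$. By the induction hypothesis, $\Phi_t(\nu,q)$ has a neighborhood such that, for large $S$, all records whose statistics lie in it satisfy
$$V^*_{S,t+1}/S\le w_{t+1}(\Phi_t(\nu,q))+\gamma.$$
Otherwise we could extract a sequence violating that hypothesis. By Proposition 5, next period's statistics lie in this neighborhood with probability tending to one. Rewards are bounded and $\gamma$ is arbitrary, so the limit superior is at most
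$$\int\bar r_t^{\,q}d\nu+w_{t+1}(\Phi_t(\nu,q))\le w_t(\rho,q).$$
In period 1, $m_s=0$ and $Q=\operatorname{tr}\Gamma/d\to q_1$. Proposition 2 gives $w_1(\rho_1,q_1)=v^*$.

(ii) Let $\nu_t=\rho_t\otimes\psi_t$ be the plan of Proposition 3(iii). Suppose that $(\rho^S,Q)\to(\rho_t,q_t)$ in probability in period $t$, as is true for $t=1$.

Consider selecting exactly the items whose priority exceeds $\lambda_t$, and let $n$ be their number. These selections are conditionally independent with probabilities $\psi_t(x_s)$, and $\psi_t$ is continuous. So their empirical state-action distribution converges in probability to $\nu_t$.

This set of items and the set chosen by $\pi$ are nested. They differ in at most $|n-N_t|$ items if $\lambda_t>0$, and in at most $(n-N_t)^+$ items if $\lambda_t=0$. (This comparison follows Lemma 3 of BS.) By Proposition 3(iii), the difference is $o(S)$ in probability in both cases.

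Hence $\nu^S\to\nu_t$ in probability under $\pi$. Proposition 5, applied along almost surely convergent subsequences, gives convergence of the period-$t$ reward and carries the hypothesis to period $t+1$. Thus $V_S^\pi/S$ converges to the value of the plan. ∎

**Corollary 1** (Asymptotic optimality). *Under Assumptions 1 and 2, $V_S^*/S\to v^*$ in probability over the features. There are index policies $\pi_S$, whose schedules, prices and index functions do not depend on $A$, such that*
$$\frac{V_S^*-V_S^{\pi_S}}{S}\to0\quad\text{in probability}.$$
*If $v^*>0$, then $V_S^{\pi_S}/V_S^*\to1$ in probability.*

*Proof.* By Proposition 3(i), for each $j$ there are a regular $\mathbf q$ and an $\epsilon$ with $v(\mathbf q)-\epsilon T\log2\ge v^*-1/j$. Apply Theorem 1 and let $j$ grow sufficiently slowly with $S$. ∎

The proof of Theorem 1(ii) is unchanged if the policy uses estimates $\hat m_s$ with $S^{-1}\sum_s|\hat m_s-m_s|\to0$ in probability. Such estimates take polynomial time to compute. For $A\in\mathcal A_S$, the posterior of $\Gamma^{-1/2}\theta$ is strongly log-concave with a bounded condition number. The Langevin algorithm therefore samples it to $\mathcal W_2$ error at most one in polynomial time (Durmus and Moulines 2019). It suffices to average $z_s-q_tf'_{h_s}(z_s)$ over $S$ independent samples. The search over schedules is done once, offline, and we make no claim about its complexity.

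## 6. An Example: The Role of the Information Price

One might hope to handle correlation by updating beliefs correctly and otherwise proceeding as in BS. This amounts to setting $\kappa=0$, and it can fail badly even with identical items.

Take $T=2$, $\Gamma=I$ and $N_t=S$. Screening an applicant in period 1 costs $c>1$ and gives a binary signal with success probability $1/(1+e^{-z})$. Admitting an applicant in period 2 yields $\tanh z$. Unselected applicants give no signal and no reward.

**Proposition 6** (The information price is needed). *In this example, $v^*>0$ for every $c>1$ and $\delta>0$. With $\kappa=0$, for every schedule and every $\lambda\ge0$, the unperturbed index policy based on (8) screens no one and has expected reward zero.*

*Proof.* With $\kappa=0$ we have $0\le V_2\le1$, so the period-1 index is at most $1-c<0$. Without screening, every admission has expected reward zero by symmetry.

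Now consider the plan that screens a fraction $\beta$ of the applicants and admits the unscreened ones with $m>0$. Unscreened applicants have zero leverage. Writing $x_1$ for the initial state, (7) reads
$$\delta(1-q_2)=\beta\,e^{1,q_2}(x_1,1).$$
Thus $q_2\to1$ as $\beta\to0$. Since $e^{1,1}(x_1,1)>0$ by (4), $1-q_2$ is of exact order $\beta$.

Unscreened applicants have $m\sim N(0,1-q_2)$. Their expected reward is an odd increasing function of $m$, with slope bounded away from zero on $[-1,1]$. The plan therefore earns at least $c'\sqrt\beta-c\beta$ for some $c'>0$ and all small $\beta$. This is positive when $\beta$ is small enough. ∎

If the scores were independent with the same marginal distributions, the optimal value and the bound of BS would both be zero. With correlation, no screening is justified by what it reveals about the applicant screened, yet it is optimal to screen a positive fraction of the pool.

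## 7. Conclusions

In the model studied here, correlation leaves the logic of Lagrangian index policies intact. The DM chooses a schedule for public information, prices both capacity and information, and lets each item solve its own DP. The distribution of the features and the spectrum of the prior enter the limit only through the function $D$.

Several questions remain open. We do not know whether a gap of order $\sqrt S$ is attainable, as it is for independent items. Our proofs also rely on a fixed horizon, on log-concavity, and on features with independent entries. Strongly clustered features would presumably call for more than one information price per period.

## A. Proofs for §3 and §4

Writing $m'=m+\sqrt{q-q'}\,\zeta$ with $\zeta$ standard normal, dominated convergence shows that $P^{q,q'}\phi(x,u)$ is jointly continuous in $(x,q,q')$ for bounded continuous $\phi$. The same holds for $e^{q,q'}$, $g_q$ and $\bar r_t^{\,q}$, all of which are bounded.

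### A.1. Proof of Proposition 1

(i) Fix $(x,u)$ and $q$, and give $(z,y,m')$ the joint law
$$N(m,q-q')(dm')\,\varphi_{q'}(z-m')\,\ell_{huy}(z)\,dz\,/\,Z_q(x).$$
The law of $(y,m')$ is (5), and the law of $z$ given $(y,m')$ is $\Pi_{q'}(huy,m')$. The law of $(z,y)$ does not depend on $q'$. Given $(z,y)$, observing $m'$ is equivalent to observing $z$ with Gaussian noise of precision $\xi=1/q'-1/q$.

Let $M(\xi)=\mathbb E\operatorname{Var}(z\mid y,m')$, so that
$$e^{q,q'}(x,u)=1-(\xi+1/q)M(\xi).$$
For the Gaussian channel, $M'(\xi)=-\mathbb E[\operatorname{Var}(z\mid y,m')^2]$ (Guo et al. 2011). The conditional variance is at most $q'$ by (4), so $M'\ge-q'M$. The derivative of $(\xi+1/q)M$ is then $M+M'/q'\ge0$. Therefore $e^{q,q'}$ is nondecreasing in $q'$.

It follows that $\Delta(q')=D(q')-\int e^{q,q'}d\nu$ is strictly decreasing on $(0,q]$. It is positive near zero because $e^{q,q'}\le Kq'$. The law of total variance gives $e^{q,q}(x,u)\ge g_q(x)$, so $\Delta(q)\le0$ if $\int g_q\,d\nu=D(q)$. This proves (i).

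(ii) The number $q^+$ is the largest $q'\le q$ with $\Delta(q')\ge0$. The quantity $\Delta(\beta q)$ is jointly continuous in $(\nu,q,\beta)$ and strictly decreasing in $\beta\in(0,1]$. So $q^+$ is continuous, and hence so is $\nu P^{q,q^+}$. ∎

### A.2. Proof of Proposition 2

Fix $\mathbf q$. A *flow* is a sequence $\nu=(\nu_t)$ in which $\nu_1$ has state marginal $\rho_1$ and $\nu_{t+1}$ has state marginal $\nu_tP_t$. The set of flows is convex and closed. It is tight, because each $\nu_t$ is dominated by the finite measure obtained by summing over all action sequences. So it is compact.

Let $R(\nu)=\sum_t\int\bar r_t\,d\nu_t$, let $p=(\lambda,\kappa)$, and define the vector of slacks
$$c(\nu)=\Big(\big(\alpha_t-\nu_t(u=1)\big)_t,\ \big(\textstyle\int e_t\,d\nu_t-D(q_{t+1})\big)_t\Big).$$
Backward induction in (8) gives
$$L(\mathbf q,p)=\max_\nu\{R(\nu)+p\cdot c(\nu)\}.\tag{12}$$
The objective is continuous and affine in each argument, so the minimax theorem applies. Thus $v(\mathbf q)$ is the maximum of $R$ over flows that satisfy the capacity constraints and (7). By Proposition 1, these are exactly the plans with schedule $\mathbf q$. ∎

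### A.3. Proof of Proposition 3

(i) Fix a plan and $\gamma>0$. We construct, backward in $t$, continuous rules $\psi_t$ bounded away from 0 and 1, and open neighborhoods $O_t$ of $(\rho_t,q_t)$. From any point of $O_t$, the rules $\psi_t,\dots,\psi_T$ will generate a plan that loses at most $\gamma$ per period relative to the given plan. Let $O_{T+1}$ be the whole space.

Given $O_{t+1}$, write $\nu_t=\rho_t\otimes\psi$ with $\psi$ measurable. Approximate $(1-\eta')\psi$ in $L^1(\rho_t)$ by a continuous $\psi_t$ bounded away from 0 and 1. Taking first $\eta'$ and then the approximation error small, we can ensure that $\rho_t\otimes\psi_t$

- selects a mass strictly less than $\alpha_t$,
- loses strictly less than $\gamma$ in period $t$, and
- satisfies $\Phi_t(\rho_t\otimes\psi_t,q_t)\in O_{t+1}$.

By continuity, these conditions persist on a neighborhood $O_t$ of $(\rho_t,q_t)$. Starting from $(\rho_1,q_1)$, we obtain a plan with a regular schedule that loses at most $T\gamma$. Proposition 2 completes the proof.

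(ii) By induction on the smoothed recursion, $L^\epsilon$ is convex and differentiable in $p$, and $L\le L^\epsilon\le L+\epsilon T\log2$. By (12), $L^\epsilon$ differs from $\max_\nu p\cdot c(\nu)$ by a bounded amount.

Let $\nu^\circ$ be the plan that makes $\mathbf q$ regular. By induction, every flow satisfies $\nu_t\le\eta^{-t}\nu_t^\circ$. So for every flow $\nu$, we can write $\nu^\circ=\eta^T\nu+(1-\eta^T)\nu'$ for some flow $\nu'$.

Suppose $p$ has $\lambda\ge0$ and is a direction of recession of $L^\epsilon$. Then $p\cdot c(\nu)\le0$ for all flows, while $p\cdot c(\nu^\circ)\ge0$. The decomposition above forces $p\cdot c(\nu)=0$ for all flows. Hence $L^\epsilon$ is bounded, and therefore constant, on lines parallel to $p$.

A finite convex function attains its infimum over a polyhedron if it is constant along every common direction of recession (Rockafellar 1970, Theorem 27.3). This proves (ii).

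(iii) Let $\nu$ be the flow generated by the $\psi_t$. Differentiating the recursion gives $\nabla_pL^\epsilon=c(\nu)$. At a minimizer, the first-order conditions give the capacity constraints, complementary slackness and (7). So $\nu$ is a plan and $p\cdot c(\nu)=0$.

The smoothed $V_t(x)$ equals the mean of $W_t(x,u)$ under $\psi_t$ plus $\epsilon$ times the entropy of the action, which is at most $\log 2$. Therefore
$$v(\mathbf q)\le L^\epsilon\le R(\nu)+\epsilon T\log2.\qquad∎$$

## B. Proofs for §5

We use three standard facts about a measure $\mu\propto e^{-U}$ with $\nabla^2U\succeq I$ (Bakry et al. 2014).

- **(F1)** $\operatorname{Var}\phi\le\mathbb E|\nabla\phi|^2$ (the Poincaré inequality).
- **(F2)** $\mathbb Ee^{\phi-\mathbb E\phi}\le e^{l^2/2}$ if $\phi$ is $l$-Lipschitz.
- **(F3)** $\mathcal W_2(\mu,\tilde\mu)\le\sup|\nabla U-\nabla\tilde U|$ for $\tilde\mu\propto e^{-\tilde U}$. This combines the transport and logarithmic Sobolev inequalities.

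For $J\subseteq\{1,\dots,S\}$, let $\mu^J$ be (1) with the items in $J$ omitted. Write $\mathbb E^J$ for its expectation, $C^J$ for its covariance, and $X^J=\theta-\mathbb E^J\theta$. The three facts apply to every $\mu^J$. We abbreviate $f_{h_s}$ to $f_s$.

There is a constant $B$ such that $\|A\|\le B$ with probability at least $1-2e^{-S}$ (Vershynin 2018, Theorem 4.4.5). Constants below do not depend on $S$, $A$ or $\mathbf h$.

### B.1. Stability of the Posterior

**Lemma 1.** *Suppose $\|A\|\le B$. There is a constant $K_1$ such that, for all records:*

*(a) $\Gamma/(1+KB^2)\preceq C\preceq\Gamma$ and $S^{-1}\sum_sm_s^2\le K_1$.*

*(b) Changing $n$ records changes $Q$ by at most $K_1\sqrt{n/S}$. The changes in the $m_s$ satisfy $S^{-1}\sum_s|m_s-\tilde m_s|\le K_1\sqrt{n/S}$.*

*(c) For every $J$ and every Lipschitz $\phi$,*
$$\sum_{j\notin J}\big(\mathbb E^{J\cup\{j\}}\phi-\mathbb E^J\phi\big)^2\le K_1\operatorname{Var}^J\phi.$$

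*Proof.* (a) We have $\Gamma^{-1}\preceq\nabla^2U\preceq(1+KB^2)\Gamma^{-1}$. The bounds on $C$ are then the Cramér–Rao and Brascamp–Lieb inequalities. Comparing $\mu$ with the prior by (F3) gives $|\mathbb E_\mu\theta|\le KB\sqrt S$. Also $|m_s-\mathbb E_\mu z_s|\le K$, and the second claim follows.

(b) The gradient of $U$ changes by at most $2KB\sqrt n$. By (F3), the two posteriors can be coupled with $\mathbb E|\theta-\tilde\theta|^2\le4K^2B^2n$. The quantity $\sqrt{dQ}$ is 1-Lipschitz in $\mathcal W_2$ and $Q\le1$, which gives the first claim.

For an item whose record is unchanged,
$$|m_s-\tilde m_s|\le(1+K)\,\mathbb E|z_s-\tilde z_s|+K|Q-\tilde Q|.$$
A changed item needs an additional term of at most $2K$. Sum over $s$ and use $\sum_s|z_s-\tilde z_s|\le B\sqrt S\,|\theta-\tilde\theta|$.

(c) The density of $\mu^{J\cup\{j\}}$ with respect to $\mu^J$ is $w_j=e^{-f_j(z_j)}/\mathbb E^Je^{-f_j(z_j)}$. So the $j$th difference equals $c_j=\operatorname{Cov}^J(\phi,w_j)$.

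By (F2) and Jensen's inequality, $\mathbb E^Jw_j^2\le e^{2K^2B^2}$. By (F1),
$$\operatorname{Var}^J\Big(\sum_jc_jw_j\Big)\le\mathbb E^J\Big|\sum_jc_jw_jf_j'(z_j)a_j\Big|^2\le K^2B^2e^{2K^2B^2}\sum_jc_j^2.$$
Since $\sum_jc_j^2=\operatorname{Cov}^J(\phi,\sum_jc_jw_j)$, the claim follows from the Cauchy–Schwarz inequality. ∎

### B.2. Normality for All Data Sets

For a $d\times d$ matrix $M$ and $s\in J$, define
$$\mathcal E_s^J=\Big|\mathbb E^J e^{\,i\,a_s^\top MX^J}-e^{-\operatorname{tr}(MC^JM^\top)/2d}\Big|.$$

**Lemma 2.** *For all $R,\gamma>0$ there is a constant $n_0$ with the following property. For any deterministic $M$ with $\|M\|\le R$, with probability tending to one as $S\to\infty$, every record vector $\mathbf h$ has at most $n_0$ items with $\mathcal E_s^{\{s\}}>\gamma$.*

*Proof.* **Step 1: one item.** Fix $\mathbf h$ and $J$, and condition on the rows of $A$ outside $J$. This fixes $\mu^J$, while the rows in $J$ remain independent. Put $Y=MX^J$ and $F(a)=\mathbb E^Je^{ia^\top Y}$, and let $a$ be a random row.

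The characteristic function of a standardized entry differs from $e^{-x^2/2}$ by $O(|x|^3)$. By (F2), the moments $\mathbb E^J|Y_j|^3$ are bounded. Multiplying over the $d$ coordinates gives
$$\mathbb E_aF(a)=\mathbb E^Je^{-|Y|^2/2d}+O(d^{-1/2}).$$
By (F1), $\operatorname{Var}^J(|Y|^2/d)\le4R^4/d$. Hence
$$\mathbb E_aF(a)=e^{-\operatorname{tr}(MC^JM^\top)/2d}+O(d^{-1/2}).$$

Because $\operatorname{Cov}Y\preceq R^2I$, the real and imaginary parts of $F$ are $R$-Lipschitz, and their Hessians have norm at most $R^2$. For normal features, Gaussian concentration shows that a deviation of fixed size from the mean has probability exponentially small in $d$.

For bounded features, each part is the difference of two convex functions, obtained by adding and subtracting $R^2|a|^2/2$. Both are Lipschitz, with a constant independent of $d$, on the cube of side $O(d^{-1/2})$ that supports $a$. Talagrand's concentration inequality for convex Lipschitz functions of independent bounded variables (Ledoux 2001, Chapter 4) then gives the same conclusion.

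In both cases there is a $c>0$, independent of $\mathbf h$ and $J$, such that for large $S$ and $s\in J$ the conditional probability of $\{\mathcal E_s^J>\gamma/2\}$ is at most $e^{-cS}$.

**Step 2: $k$ items at once.** Let $\mathcal H=\bigcup_t\mathcal H_t$, and choose an integer $k$ with $ck>\log|\mathcal H|+1$. The events in Step 1 are conditionally independent across $s\in J$. A union bound gives
$$\mathbb P\big(\exists\,\mathbf h,J:\ |J|=k\text{ and }\mathcal E_s^J>\gamma/2\text{ for all }s\in J\big)\le|\mathcal H|^SS^ke^{-ckS}\to0.\tag{13}$$
Assume from now on that this event does not occur and that $\|A\|\le B$. The rest of the argument is deterministic.

**Step 3: omitting a further item usually matters little.** By (F3), $\mathcal W_2(\mu^J,\mu^{J\cup\{j\}})\le KB$. It follows that
$$\big|\operatorname{tr}(MC^{J\cup\{j\}}M^\top)-\operatorname{tr}(MC^JM^\top)\big|/d=O(d^{-1/2}).\tag{14}$$
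Apply Lemma 1(c) to $a_s^\top M\theta$ and to its sine and cosine. Each has variance at most $B^2R^2$ by (F1). Together with (14), this gives a constant $K_2$ such that
$$\sum_{j\notin J}\big(\mathcal E_s^{J\cup\{j\}}-\mathcal E_s^J\big)^2\le K_2\qquad\text{for all }\mathbf h,\ J\text{ and }s\in J.\tag{15}$$

**Step 4: counting.** Fix $\mathbf h$, and suppose that $n>k$ items have $\mathcal E_s^{\{s\}}>\gamma$. Draw $k$ of them at random, in order and without replacement, and call the resulting set $J$.

For each position in the draw, start from the item $s$ in that position and add the other $k-1$ items one at a time. Each added item is uniform on at least $n-k$ candidates. By (15), it changes $\mathcal E_s$ by at most $\sqrt{K_2/(n-k)}$ in expected absolute value. Therefore
$$\mathbb E\sum_{s\in J}\big|\mathcal E_s^J-\mathcal E_s^{\{s\}}\big|\le k^2\sqrt{K_2/(n-k)}.$$
If the right side were less than $\gamma/2$, some $J$ would realize the event in (13). Hence $n\le k+4K_2k^4/\gamma^2$. ∎

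### B.3. Proof of Proposition 4

For $\tau\ge0$, let $G_\tau=(\Gamma^{-1}+\tau I)^{-1}$, which has norm at most one. Enumerate the rational triples $(\xi_1,\xi_2,\tau)$ with $\tau\ge0$. Apply Lemma 2 with $\gamma=1/j$ to the matrices $M=\xi_1I+\xi_2G_\tau$ for the first $j$ triples, and let $j=j_S\to\infty$ slowly.

This yields sets $\mathcal A_S$, of probability tending to one, on which $\|A\|\le B$ and the following holds. For every $\mathbf h$, all but at most $\sqrt S$ items satisfy $\mathcal E_s^{\{s\}}\le1/j_S$ for these $j_S$ matrices. Call these items *typical*.

**Step 1: typical items.** Fix a rational $\tau\ge0$ and let $\beta=\operatorname{tr}(G_\tau C)/d$. We claim that, uniformly over $A\in\mathcal A_S$, $\mathbf h$ and typical $s$,
$$\mathcal W_2\big(\mu_s,\Pi_Q(x_s)\big)\to0,\qquad\operatorname{Cov}_\mu\big(f_s'(z_s),a_s^\top G_\tau\theta\big)+\frac\beta Q\,g_Q(x_s)\to0.\tag{16}$$
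It suffices to show that every sequence of such $(A,\mathbf h,s)$ has a subsequence along which (16) holds. Put
$$c=\mathbb E^{\{s\}}z_s,\qquad(Y_1,Y_2)=\big(a_s^\top X^{\{s\}},\ a_s^\top G_\tau X^{\{s\}}\big),\qquad\tilde f(x)=f_s(c+x)-f_s(c).$$
Pass to a subsequence along which $Q\to q>0$, $\beta\to\beta_\infty$, and $\operatorname{tr}(G_\tau CG_\tau)/d$ converges. By the Arzelà–Ascoli theorem, we may also assume that $\tilde f$ and $\tilde f'$ converge locally uniformly to some $f$ and $f'$.

Under $\mu^{\{s\}}$, the pair $(Y_1,Y_2)$ is uniformly sub-Gaussian by (F2). By typicality and (14), its characteristic function converges at all rational points to that of a centered normal pair with $\operatorname{Var}Y_1=q$ and $\operatorname{Cov}(Y_1,Y_2)=\beta_\infty$. So it converges in law to that pair.

The law of $(Y_1,Y_2)$ under $\mu$ is obtained by reweighting with $e^{\tilde f(Y_1)}$, and $|\tilde f(x)|\le K|x|$. It therefore converges, with all moments, to the normal law reweighted by $e^{f(Y_1)}$. The measure $\Pi_Q(h_s,c)$, shifted by $-c$, converges with all moments to the first marginal of the same limit. Hence $\mathcal W_2(\mu_s,\Pi_Q(h_s,c))\to0$.

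Under the limit law, integration by parts gives $\mathbb E[Y_1-qf'(Y_1)]=0$. By (2), $m_s-c\to0$. A rescaled form of (F3) gives
$$\mathcal W_2\big(\Pi_Q(h_s,c),\Pi_Q(h_s,m_s)\big)\le|m_s-c|,$$
which proves the first part of (16).

Under the limit law, $Y_2-(\beta_\infty/q)Y_1$ is independent of $Y_1$, because the weight depends only on $Y_1$. Thus
$$\operatorname{Cov}(f'(Y_1),Y_2)=(\beta_\infty/q)\operatorname{Cov}(f'(Y_1),Y_1).$$
By (4), the last covariance is the limit of $-g_Q(x_s)$. This proves the second part.

**Step 2: all items.** Both quantities in (16) are bounded for every item. Indeed, the variances involved are bounded, $Q$ is bounded away from zero, and the means of $\mu_s$ and $\Pi_Q(x_s)$ are both within $K$ of $m_s$. The atypical items therefore do not affect averages over $s$. This proves the first assertion of the proposition.

**Step 3: the balance.** Integration by parts under $\mu$ gives
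$$\operatorname{tr}G_\tau=\mathbb E_\mu\big[(\theta-\mathbb E_\mu\theta)^\top G_\tau\nabla U\big].$$
Since $G_\tau\Gamma^{-1}=I-\tau G_\tau$, this reads
$$\operatorname{tr}G_\tau=dQ-\tau d\beta-\sum_s\operatorname{Cov}_\mu\big(f_s'(z_s),a_s^\top G_\tau\theta\big).$$
Let $\hat\tau=(dQ)^{-1}\sum_sg_Q(x_s)$, which is bounded. By (16),
$$\operatorname{tr}G_\tau/d=Q+\beta(\hat\tau-\tau)+o(1),\qquad|\beta|\le1.$$
Along any subsequence with $Q\to q$ and $\hat\tau\to\tau_\infty$, we obtain
$$\Big|\int\frac{\sigma}{1+\tau\sigma}\,\omega(d\sigma)-q\Big|\le|\tau_\infty-\tau|$$
for every rational $\tau\ge0$. Letting $\tau\to\tau_\infty$ shows that $q$ and $\tau_\infty$ are related as in (6). Hence $S^{-1}\sum_sg_Q(x_s)\to\delta\tau_\infty q=D(q)$. This proves the second assertion. ∎

### B.4. Proof of Proposition 5

The claim about rewards follows from Proposition 4, because the $r_t$ are Lipschitz in $z$. For the transition, we use primes to denote next-period quantities. Conditional on the current records and decisions, $\theta$ has law $\mu$, and the signals are independent given $\theta$.

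**Step 1: concentration.** Let $\Delta$ be the fraction of items in which two next-period record vectors differ. Suppose that $F(\mathbf h')$ is $n$-Lipschitz with respect to $\Delta$. The Efron–Stein inequality gives $\operatorname{Var}(F\mid\theta)\le n^2/S$.

We have $|\partial_zp_t|\le2Kp_t$, so the law of an item's signal is $K$-Lipschitz in its score in total variation. Coupling the signals shows that $\mathbb E[F\mid\theta]$ is $nKB/\sqrt S$-Lipschitz in $\theta$. By (F1), $\operatorname{Var}F=O(n^2/S)$.

Now suppose only that $F$ changes by at most $K_3\sqrt\Delta$. The function
$$F_n(\mathbf h')=\min_{\mathbf h''}\{F(\mathbf h'')+n\Delta(\mathbf h',\mathbf h'')\}$$
is $n$-Lipschitz and within $K_3^2/4n$ of $F$. Taking $n=S^{1/4}$ gives $\mathbb E|F-\mathbb EF|\to0$.

By Lemma 1(b), this applies to $Q'$ and to $S^{-1}\sum_s\phi(x_s')$ for every bounded Lipschitz $\phi$. It remains to identify the limits of their means.

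**Step 2: two applications of Bayes' rule.** Choose $s$ uniformly at random. By Lemma 1(a), the law of $(x_s,u_s,x_s',z_s)$ is tight. Pass to a subsequence along which it converges to the law of some $(x,u,x',z)$, and along which $\mathbb EQ'\to q'>0$. By Step 1, $Q'\to q'$ in probability.

Let $\chi$ be bounded and continuous, and let $\phi$ be bounded and Lipschitz. Conditioning on $s$ and all the new records,
$$\mathbb E\big[\chi(x_s,u_s,x_s')\phi(z_s)\big]=\mathbb E\Big[\chi(x_s,u_s,x_s')\int\phi\,d\mu_s'\Big].$$
Proposition 4 holds for every $\mathbf h'$, so we may replace $\mu_s'$ by $\Pi_{Q'}(x_s')$ and pass to the limit. Thus the law of $z$ given $(x,u,x')$ is $\Pi_{q'}(x')$.

The same argument, applied to the current records with test functions $\phi(z)p_t(y\mid h,u,z)$, shows that the law of $(z,y)$ given $(x,u)$ is $\Pi_q(x)(dz)\,p_t(y\mid h,u,z)$.

**Step 3: deconvolution.** Fix $x=(h,m)$ and $u$ outside a $\nu$-null set, and fix a signal $y$ with $h'=huy\in\mathcal H_{t+1}$. Let $\varrho(dm')$ be the conditional probability that the signal is $y$ and the new mean lies in $dm'$. The two descriptions in Step 2 give, for almost every $z$,
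$$\int\frac{\varphi_{q'}(z-m')\,\ell_{h'}(z)}{Z_{q'}(h',m')}\,\varrho(dm')=\frac{\varphi_q(z-m)\,\ell_{h'}(z)}{Z_q(h,m)}.$$
Cancel $\ell_{h'}(z)>0$. The measure
$$\tilde\varrho(dm')=\frac{Z_q(h,m)}{Z_{q'}(h',m')}\,\varrho(dm')$$
then satisfies $\tilde\varrho*N(0,q')=N(m,q)$. So $\tilde\varrho$ is a probability measure, with characteristic function $e^{i\xi m-(q-q')\xi^2/2}$. This forces $q'\le q$ and $\tilde\varrho=N(m,q-q')$, which is (5).

By Step 1, the new empirical state distribution converges in probability to $\nu P^{q,q'}$.

**Step 4: the new variance.** The second assertion of Proposition 4, applied to $\mathbf h'$, now gives $\int e^{q,q'}d\nu=D(q')$. By Proposition 1, $q'=q^+$. Every subsequence thus has a further subsequence with limit $\Phi_t(\nu,q)$, and the proposition follows. ∎
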